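\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Limits of Coordinate-Free Ackermann Formulas\\
for Observers over Quaternions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quaternionic Ackermann formula requires a real target polynomial. We prove that, for one output, it is the only rational formula that is independent of the imaginary axes and assigns a fixed right spectrum on an open set of plants. For $n$ states and $p<n$ outputs, a rational formula independent of state and output coordinates can assign a given spectrum to generic plants exactly when the multiplicities of real classes are divisible by $\gcd(n,p)$ and those of nonreal classes by $2\gcd(n,p)$. If output changes are required to be unitary, only the largest power of two dividing $\gcd(n,p)$ matters. For one output, each spectrum beyond Ackermann's formula needs exactly $n$ continuous coordinate-free branches on the observable plants that are not equivalent to real ones, and exactly $n-1$ on those not equivalent to complex ones.
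\end{abstract}

\section{INTRODUCTION}
An observable real plant with one output has exactly one observer gain for each admissible set of poles, so this gain automatically follows every change of coordinates. Over the quaternions $\HH$, a nonreal pole is a whole \emph{similarity class}, and many gains produce the same classes. A design method has to choose among them, either from the plant data or by reference to the axes $\qi,\qj,\qk$ in which the output happens to be recorded.

Linear systems over $\HH$ were studied by Hazewinkel, Lewis, and Martin~\cite{HLM}. Recently, Sebek~\cite{SebekObs} gave two single-output observer designs. His companion-form update reaches every right spectrum, but a fixed nonreal target polynomial ties it to the output axes. His Ackermann formula
\begin{equation}\label{eq:ack}
L=f(A)\,\mathcal O^{-1}e_n
\end{equation}
uses no axes, but it needs a real polynomial $f$, so that each nonreal class occurs an even number of times. The state-feedback version~\cite{SebekTAC} has the same restriction. Both papers observe that this particular expression fails for nonreal coefficients. They do not decide whether another expression in the plant data and the target classes could do better.

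In this paper, we show that no rational expression can. Formula~\eqref{eq:ack} is the only axis-independent rational rule that assigns a fixed spectrum (Theorem~\ref{th:unique}). For $p<n$ outputs, we find all spectra that a coordinate-free rational rule can assign to generic plants. The answer is governed by $\gcd(n,p)$ (Theorems~\ref{th:lower} and~\ref{th:exact}). For one output, a square root removes the restriction at every observable plant not equivalent to a real one, but exactly $n$ continuous branches are then needed to cover these plants (Theorem~\ref{th:branches}).

For applications, coordinate independence means that one obtains the same physical observer however the measured channels are combined. The question also arises for real systems, where the usual multivariable extensions of Ackermann's method~\cite{Ackermann} select or order the channels; see, e.g., \cite{Heymann,Valasek}. Our proofs settle that case too: for $p<n$, coordinate-free rational formulas for generic real plants exist for all pole sets if and only if $n$ and $p$ are coprime (Corollary~\ref{cor:real}).

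The algebraic tools come from generic division algebras~\cite{Amitsur}, whose versions with involution are known to retain only a power of two~\cite{Rowen}, and from the use of finite abelian subgroups to detect such algebras~\cite{RY}. The greatest common divisor of the dimensions is a known obstruction for quiver representations~\cite{Schofield,RS,Scavia}, and our algebra of covariants is modelled on \cite[Lemma~3.1]{Schofield}. Counting continuous branches follows Smale~\cite{Smale}. To our knowledge, the resulting limits on pole placement and the matching constructions are new.

\section{LINEAR ALGEBRA OVER QUATERNIONS AND DIVISION RINGS}
\paragraph*{Complex image}
For a quaternionic matrix $M$, let $M^c$ be obtained by replacing each entry $\alpha+\beta\qj$, $\alpha,\beta\in\CC$, with the block
$\left[\begin{smallmatrix}\alpha&\beta\\-\bar\beta&\bar\alpha\end{smallmatrix}\right]$.
This map preserves sums and products. It takes a real basis of $\HH^{m\times n}$ to a complex basis of $\CC^{2m\times2n}$.

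\paragraph*{Spectra and targets}
Let $M\in\HH^{n\times n}$ have the right-eigenvalue classes $[\lambda_1],\dots,[\lambda_n]$, listed with multiplicity. Then \cite{Rodman,Zhang}
\begin{equation}\label{eq:chi}
\chi_M:=\det(\lambda I-M^c)
=\prod_{i=1}^n\bigl(\lambda^2-2\Re(\lambda_i)\lambda+|\lambda_i|^2\bigr).
\end{equation}
A \emph{target} is any product $\chi$ of this form. A real class of multiplicity $m$ gives one root of multiplicity $2m$. A nonreal class of multiplicity $m$ gives two conjugate roots of multiplicity $m$.

\paragraph*{Companion matrices}
For a monic $d=d_0+d_1\lambda+\dots+\lambda^n$, let $\Gamma_d$ be the matrix with the columns
\[
e_2,\ \dots,\ e_n,\ -[d_0,\dots,d_{n-1}]^\T .
\]
If $d\in\HH[\lambda]$, then $\Gamma_d^c$ is a block companion matrix. Hence $\chi_{\Gamma_d}=\det\sum_kd_k^c\lambda^k=d\bar d$, where $\bar d$ has the conjugate coefficients.

\paragraph*{Central simple algebras}
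We use the following standard facts about algebras $\mathcal E$ over a field $\mathcal K$; see~\cite{GS}.
\begin{itemize}
\item[(A1)] If $\mathcal E$ becomes central simple over an extension field, it is central simple. In that case $\mathcal E\cong D^{r\times r}$ for a division ring $D$ with center $\mathcal K$, and $\dim_{\mathcal K}D=h^2$ for an integer $h$. Each idempotent is conjugate to some $\diag(I,0)$.
\item[(A2)] If $D^{r\times r}$ has a $\mathcal K$-linear anti-automorphism, then $h$ is a power of two. Indeed, the Brauer class has order at most two, and its order has the same prime factors as $h$.
\item[(A3)] Under any splitting $D^{r\times r}\otimes_{\mathcal K}\mathcal K'\cong(\mathcal K')^{rh\times rh}$, an element has the same characteristic polynomial, called \emph{reduced}. For $\Gamma\in\mathcal K^{r\times r}$ it equals $\det(\lambda I-\Gamma)^h$.
\end{itemize}

\section{OBSERVERS AND GAIN RULES}
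\paragraph*{Model}
A \emph{plant} is a pair $A\in\HH^{n\times n}$, $C\in\HH^{p\times n}$, describing $\dot x=Ax$, $y=Cx$. Known inputs play no role here. An observer with gain $L\in\HH^{n\times p}$ has the error dynamics $\dot e=(A-LC)e$, and we say that $L$ \emph{assigns} $\chi$ if $\chi_{A-LC}=\chi$. A pair over any division ring is \emph{observable} if no column $x\ne0$ satisfies $CA^kx=0$ for all $k\ge0$.

\paragraph*{Changes of coordinates}
The substitution $x=Tx'$, $y=Sy'$ turns the plant into $(T^{-1}AT,S^{-1}CT)$ and the gain of the same observer into $T^{-1}LS$. We allow every invertible $T$. For $S$ we consider three groups $\G$, and attach an integer $\gamma$ to each:
\begin{center}
\begin{tabular}{lll}
$\G$ & members & $\gamma$\\ \hline
$\G_{\rm sc}$ & $qI_p$ with $|q|=1$ & $1$\\
$\G_{\rm un}$ & $S$ with $S^*S=I_p$ & $2^\nu$\\
$\G_{\rm gl}$ & all invertible $S$ & $\gcd(n,p)$
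\end{tabular}
\end{center}
Here $2^\nu$ is the largest power of two dividing $\gcd(n,p)$.

\begin{Def}[\emph{Rational and covariant rules}]
A \emph{rule} is a map $L(A,C)$ from a set of plants to $\HH^{n\times p}$. It is \emph{rational} if its real components are quotients of real polynomials in the real components of $A$ and $C$. It is \emph{$\G$-covariant}, or coordinate-free, if
\begin{equation}\label{eq:cov}
L(T^{-1}AT,S^{-1}CT)=T^{-1}L(A,C)\,S
\end{equation}
for all invertible $T$ and all $S\in\G$, whenever both sides are defined. It is \emph{axis-independent} if \eqref{eq:cov} holds at least for $T=qI_n$, $S=qI_p$, $|q|=1$.
\end{Def}

A rational rule is defined for \emph{generic} plants, that is, outside the zero set of a nonzero polynomial. Its coefficients may depend on the target in any way.

\begin{Rem}\label{rem:expr}
Axis independence is a weak demand. Take any expression formed from the entries of $A,C$ and from real constants, such as $\Re\lambda_i$ and $|\Im\lambda_i|$, by sums, products, inverses, and conjugates. It is rational. It is also axis-independent, because $x\mapsto q^{-1}xq$ respects all these operations.
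\end{Rem}

We need pole placement over a general division ring. Part~1 of the next lemma restates the companion-form update of~\cite{SebekObs}. Part~2 is Heymann's reduction~\cite{Heymann}, with the proof of Hautus~\cite{Hautus}.

\begin{Lem}[\emph{Gains over a division ring}]\label{lem:gain}
Let $(A,C)$ be an observable pair over a division ring $D$, and let $d\in D[\lambda]$ be monic of degree $n$.
\begin{enumerate}
\item For $p=1$, let $\mathcal O$ have the rows $C,CA,\dots,CA^{n-1}$, and put $s=\mathcal O^{-1}e_n$ and $P=[s,As,\dots,A^{n-1}s]$. Then $P$ is invertible, $CP=e_n^\T$, and
\begin{equation}\label{eq:Ld}
L_d=A^ns+\sum_{k=0}^{n-1}A^ks\,d_k
\end{equation}
satisfies $P^{-1}(A-L_dC)P=\Gamma_d$. Every gain equals $L_d$ for exactly one $d$.
\item For every $p$, some $L\in D^{n\times p}$ makes $A-LC$ similar to $\Gamma_d$.
\end{enumerate}
\end{Lem}

\begin{proof}
\emph{One output.}
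We have $CA^ks=0$ for $k<n-1$ and $CA^{n-1}s=1$. Thus $CP=e_n^\T$, and $\mathcal OP$ is antitriangular with unit antidiagonal, so $P$ is invertible. The matrix $A-L_dC$ maps $A^ks$ to $A^{k+1}s$ for $k<n-1$, and it maps $A^{n-1}s$ to $-\sum_{k<n}A^ks\,d_k$. This gives $\Gamma_d$. The map $d\mapsto L_d$ is bijective because $P$ is invertible.

\emph{Several outputs.}
We construct left-independent rows $r_1=w_0C\neq0$ and $r_{k+1}=r_kA+w_kC$. Suppose that for some $k<n$ the left span $U$ of $r_1,\dots,r_k$ contains $r_kA+wC$ for every row $w$. Then $U$ contains the rows of $C$, and $UA\subseteq U$. A nonzero column annihilated by $U$ contradicts observability. So we obtain a basis $r_1,\dots,r_n$.

Choose $L_0$ with $r_kL_0=-w_k$ for $1\le k<n$. Then $r_k(A-L_0C)=r_{k+1}$, so $(A-L_0C,r_1)$ is observable. With the gain $L_d$ of this pair, take $L=L_0+L_dw_0$.
\end{proof}

\paragraph*{Single-output rules}
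The polynomial $a$ with $L_a=0$ is the \emph{companion polynomial} of the plant, and the plant is similar to $(\Gamma_a,e_n^\T)$. A change of coordinates with $S=q$ replaces $s$ by $T^{-1}sq$. By \eqref{eq:Ld}, it replaces $a$ by $q^{-1}aq$, and the gain $T^{-1}L_dq$ has the polynomial $q^{-1}dq$. Covariant rules on observable single-output plants therefore correspond to maps $a\mapsto d(a)$ with
\begin{equation}\label{eq:equiv}
d(q^{-1}aq)=q^{-1}d(a)\,q .
\end{equation}
This condition is the same for all three groups. The correspondence preserves continuity, and the rule assigns $\chi$ iff $d\bar d=\chi$. A constant $d$ satisfies \eqref{eq:equiv} iff it is real, and then \eqref{eq:Ld} becomes~\eqref{eq:ack}.

\begin{Ex}\label{ex:one}
The running plant of~\cite{SebekObs} is
\[
A=\tfrac14\begin{bmatrix}-2+\qj&\qi\\ \qi&-2-\qj\end{bmatrix},
\qquad C=\begin{bmatrix}\qj&\qk\end{bmatrix}.
\]
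It has $s=[-2\qj,\ 2\qk]^\T$, $As=\frac12[1+\qj,\ -\qi-3\qk]^\T$, and
\[
a=\tfrac14(1-\qj)+(1-\tfrac12\qj)\lambda+\lambda^2 .
\]
The classes $[-1+\qi]$ and $[-2+\qi]$ are assigned by every $d=(\lambda+1-u_1)(\lambda+2-u_2)$ with imaginary units $u_1,u_2$. Thus the gain is determined by the polynomial but not by the spectrum. Since $a$ commutes with $\qj$, condition \eqref{eq:equiv} leaves only the four polynomials $(\lambda+1\pm\qj)(\lambda+2\pm\qj)$.
\end{Ex}

\section{LOWER BOUND FOR RATIONAL FORMULAS}
A rule may let $d$ vary with the plant, so it is not enough to examine constant polynomials. We show that a finite group of symmetries already forces repeated poles.

\begin{Def}[\emph{Weyl basis}]
A basis $\{W_\alpha\}$ of $\CC^{h\times h}$ is a \emph{Weyl basis} if it contains $I$, its members are invertible, and
\[
W_\beta^{-1}W_\alpha W_\beta=\epsilon_{\alpha\beta}W_\alpha
\]
for a scalar array $(\epsilon_{\alpha\beta})$ whose rows are pairwise distinct.
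\end{Def}

We use three examples, each checked by direct multiplication:
\begin{itemize}
\item[(W1)] the matrices $1^c,\qi^c,\qj^c,\qk^c$, with $h=2$;
\item[(W2)] the matrices $X^kY^l$, $0\le k,l<h$, where $X$ is the cyclic shift, $Y=\diag(1,\omega,\dots,\omega^{h-1})$, and $\omega$ is a primitive $h$th root of unity; for $h=2$ they are real and orthogonal;
\item[(W3)] Kronecker products of Weyl bases.
\end{itemize}

\begin{Lem}[\emph{Divisibility of ranks}]\label{lem:rank}
Fix a Weyl basis of $\CC^{h\times h}$. Let $Z$ be a tuple of variable $h\times h$ matrices, and let $Z^\beta$ arise from it by replacing each $Z_i$ with $W_\beta^{-1}Z_iW_\beta$. The set $\mathcal Q$ of rational $h\times h$ matrix functions satisfying
\[
\Phi(Z^\beta)=W_\beta^{-1}\Phi(Z)W_\beta\quad\text{for all }\beta
\]
is a division ring. The rank over $\CC(Z)$ of any matrix with blocks in $\mathcal Q$ is divisible by $h$.
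\end{Lem}

\begin{proof}
\emph{Clearing denominators.}
As variables $z$, take the coefficients of the $Z_i$ in the Weyl basis. The substitution $Z\mapsto Z^\beta$ multiplies each variable by some $\epsilon_{\alpha\beta}$, and taking determinants shows that $\epsilon_{\alpha\beta}^h=1$. These substitutions therefore generate a finite group.

Let $0\ne\Phi\in\mathcal Q$. Multiply $\Phi$ by the product of all translates of a common denominator under this group. The result is a nonzero polynomial $\Psi=\sum_mz^m\Psi_m\in\mathcal Q$.

\emph{Invertible coefficients.}
The substitution $Z\mapsto Z^\beta$ multiplies the monomial $z^m$ by a scalar $\eta_{m\beta}$. Hence $W_\beta^{-1}\Psi_mW_\beta=\eta_{m\beta}\Psi_m$. If $W_\alpha$ occurs in the expansion of $\Psi_m$, then $\epsilon_{\alpha\beta}=\eta_{m\beta}$ for all $\beta$, and at most one $\alpha$ has this property. So every nonzero $\Psi_m$ is a multiple of one $W_\alpha$ and is invertible.

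For the lexicographically largest $m$ with $\Psi_m\ne0$, the coefficient of $z^{hm}$ in $\det\Psi$ is $\det\Psi_m\neq0$. Thus $\Phi$ is invertible. The defining identity of $\mathcal Q$ passes to sums, products, and inverses, so $\mathcal Q$ is a division ring.

\emph{Ranks.}
Row and column operations over $\mathcal Q$ reduce a block matrix to $\diag(I_h,\dots,I_h,0)$.
\end{proof}

\begin{The}[\emph{Forced multiplicities}]\label{th:lower}
Let $n,p\ge1$. Suppose that a rational $\G$-covariant rule assigns a fixed target $\chi$ on a nonempty open set of plants. Then there is a monic $f\in\RR[\lambda]$ such that
\begin{equation}\label{eq:power}
\chi=f^{2\gamma},\qquad f(A-LC)=0
\end{equation}
wherever $L$ is defined. If the rule is only assumed to be rational and axis-independent, \eqref{eq:power} holds with $\gamma=1$.
\end{The}

\begin{proof}
\emph{Complex extension.}
Allow the real components of all entries to take complex values. Through the complex image, $L$ becomes a rational map
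\[
\CC^{2n\times2n}\times\CC^{2p\times2n}\to\CC^{2n\times2p}.
\]
A rational identity that holds on a nonempty real open set holds identically. Hence $M=A-LC$ has the characteristic polynomial $\chi$ over the field of complex rational functions, and \eqref{eq:cov} remains true for the complex images of the admitted $T,S$. For $\G_{\rm gl}$, equation \eqref{eq:cov} is a rational identity in $(A,C,T,S)$ jointly, so it holds for \emph{all} invertible complex $T$ and $S$.

\emph{Choice of symmetries.}
Put $h=2\gamma$, which divides $2n$ and $2p$. We choose a Weyl basis of $\CC^{h\times h}$ such that \eqref{eq:cov} holds for
\begin{equation}\label{eq:TS}
T=I_{2n/h}\otimes W_\beta,\qquad S=I_{2p/h}\otimes W_\beta .
\end{equation}
For $\G_{\rm sc}$, and for an axis-independent rule, take (W1). For $\G_{\rm gl}$, take (W2). For $\G_{\rm un}$, take the Kronecker product of $\nu$ real bases (W2) of size two with (W1). Its members are $R\otimes q^c=(Rq)^c$, with $R$ real orthogonal and $q\in\{1,\qi,\qj,\qk\}$. They are thus images of unitary quaternionic matrices.

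\emph{Multiplicities.}
Let $Z$ list the $h\times h$ blocks of $A$ and $C$. The change \eqref{eq:TS} sends $Z$ to $Z^\beta$ and $M$ to $T^{-1}MT$. All blocks of $M$ therefore lie in $\mathcal Q$. By Lemma~\ref{lem:rank}, the nullity $n_k$ of $(M-\mu I)^k$ is divisible by $h$ for each $\mu\in\CC$ and $k\ge0$.

The numbers $n_k$ increase strictly until they reach the multiplicity of $\mu$ in $\chi$. That multiplicity is thus $hm$ for an integer $m$, and it is reached by $k=m$. Since $\chi$ is real, it follows that $\chi=f^h$ with $f$ real, and that $f(M)=0$.
\end{proof}

\begin{The}[\emph{Uniqueness of Ackermann's formula}]\label{th:unique}
Let $p=1$. Suppose that a rational axis-independent rule assigns a fixed target $\chi$ on a nonempty open set of plants. Then $\chi=f^2$ with $f$ real and monic, and the rule equals \eqref{eq:ack} at every observable plant where it is defined.
\end{The}

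\begin{proof}
Theorem~\ref{th:lower} gives $\chi=f^2$, so $\deg f=n$, and $f(A-LC)=0$. Write $L=L_d$ by Lemma~\ref{lem:gain}. Then
\[
0=f(\Gamma_d)e_1=[f_0-d_0,\ \dots,\ f_{n-1}-d_{n-1}]^\T .
\]
Thus $d=f$, and \eqref{eq:Ld} gives $L=f(A)s$.
\end{proof}

In particular, no expression as in Remark~\ref{rem:expr} assigns the classes of Example~\ref{ex:one} on a nonempty open set of plants.

The bound extends to formulas that solve one algebraic equation. Let $\mathcal F$ be the field of real rational functions of the plant. Let $\mathcal K\subset\mathcal F$ consist of the functions unchanged by all coordinate changes with $S\in\G$.

\begin{Cor}[\emph{Degree of an auxiliary equation}]\label{cor:alg}
Let $\phi\in\mathcal K[\xi]$ be monic and irreducible of degree $\kappa$, and let $L_0,\dots,L_{\kappa-1}$ be rational $\G$-covariant rules. Suppose that, at each plant of a nonempty open set, $L=\sum_j\xi^jL_j$ assigns $\chi$ for some real root $\xi$ of $\phi$. Then $2\gamma$ divides $\kappa m$ for each root multiplicity $m$ of $\chi$. In particular, a simple nonreal class requires $2\gamma\mid\kappa$.
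\end{Cor}

\begin{proof}
The coefficients of $\chi_{A-LC}-\chi$ lie in $\mathcal K[\xi]$. Each is divisible by $\phi$, since otherwise a B\'ezout identity would exclude a common root at generic plants. Triangularizing $\Gamma_\phi$ over an algebraic closure now shows that
\[
I_\kappa\otimes A^c-\sum\nolimits_j\Gamma_\phi^{\,j}\otimes(L_jC)^c
\]
has the characteristic polynomial $\chi^\kappa$. After complex extension, the entries of $\Gamma_\phi$ are invariant under \eqref{eq:TS}, so the blocks of this matrix lie in $\mathcal Q$. The last step in the proof of Theorem~\ref{th:lower} applies.
\end{proof}

\section{MULTI-OUTPUT FORMULAS ATTAINING THE BOUND}
We now show that there is no other obstruction. The idea is to regard all plants together as a single, smaller plant over a division ring of coordinate-free expressions, and to place its poles by Lemma~\ref{lem:gain}.

\begin{The}[\emph{Exact range of rational covariant rules}]\label{th:exact}
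Let $1\le p<n$, let $\G$ be one of the three groups, and let $\chi$ be a target. The following are equivalent.
\begin{enumerate}
\item A rational $\G$-covariant rule assigns $\chi$ on some nonempty open set of plants.
\item A rational $\G$-covariant rule assigns $\chi$ to generic plants.
\item The multiplicity of each real class is divisible by $\gamma$, and that of each nonreal class by $2\gamma$.
\end{enumerate}
\end{The}

\begin{proof}
By \eqref{eq:chi}, condition 3 means that $\chi=f^{2\gamma}$ with $f$ real. Clearly 2 implies 1, and 1 implies 3 by Theorem~\ref{th:lower}. Assume~3.

\emph{The algebra of covariants.}
Let $\mathcal M=\HH^{(n+p)\times(n+p)}\otimes_\RR\mathcal F$ be the algebra of rational matrix functions of the plant. Let $\mathcal E$ be the $\mathcal K$-subalgebra of those $\Phi$ for which
\[
\Phi(T^{-1}AT,S^{-1}CT)=R^{-1}\Phi(A,C)R,\quad R=\diag(T,S),
\]
for all admitted $T,S$. We identify a matrix of size $n\times n$, $n\times p$, $p\times n$, or $p\times p$ with the corresponding block, padded by zeros. Then $\mathcal E$ contains $A$, $C$, and $\Pi=\diag(I_n,0)$. Its $n\times p$ blocks are precisely the rational covariant rules.

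\emph{A test plant.}
Take
\[
A_0=\diag(1+\qi,\,2+\qj,\,3,\dots,n),\quad C_0=[c_1,\dots,c_n],
\]
where $c_m=[1,m,\dots,m^{p-1}]^\T$. Any $p$ of these columns are independent. The values at $(A_0,C_0)$ of the members of $\mathcal E$ defined there form a real algebra $\mathcal A$. We claim that
\begin{equation}\label{eq:full}
\mathcal A=\HH^{(n+p)\times(n+p)} .
\end{equation}

Write $E_{km}=e_ke_m^\T$, and read state indices modulo $n$. The diagonal entries of $A_0$ have pairwise coprime real minimal polynomials. So there are $\pi_m\in\RR[\lambda]$ with $\pi_m(A_0)=E_{mm}$. It follows that $\mathcal A$ contains all $E_{mm}$, as well as $\qi E_{11}$ and $\qj E_{22}$.

Let $H(A,C)$ be the $np\times np$ matrix with the $p\times n$ blocks
\[
H_{kl}=C\,\pi_{k+l}(A),\qquad 1\le k\le n,\quad 1\le l\le p .
\]
At the test plant, $H_{kl}=c_{k+l}e_{k+l}^\T$. Let $\varphi_{lk}$ be row $l$ of $[c_{k+1},\dots,c_{k+p}]^{-1}$, and put $J_{lk}=e_{k+l}\varphi_{lk}$. Then, at the test plant,
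\[
\sum_{l=1}^pH_{kl}J_{lk'}
=\delta_{kk'}\sum_{l=1}^pc_{k+l}\varphi_{lk}=\delta_{kk'}I_p .
\]
So $H^{-1}$ is defined there and has the blocks $J_{lk}$. The blocks of $H$ transform like $C$, so those of $H^{-1}$ satisfy \eqref{eq:cov}. Hence $J_{lk}\in\mathcal A$.

For $m=k+p+1$, we obtain
\[
J_{pk}\,C_0\,E_{mm}=(\varphi_{pk}c_m)\,E_{m-1,m}\in\mathcal A .
\]
The kernel of $\varphi_{pk}$ is spanned by $c_{k+1},\dots,c_{k+p-1}$. Since $p<n$, the column $c_m$ is not one of these, and so $\varphi_{pk}c_m\neq0$. The matrices $E_{m-1,m}$, together with $\qi E_{11}$ and $\qj E_{22}$, generate all of $\HH^{n\times n}$.

Finally, $J=\sum_lJ_{l1}\in\mathcal A$ satisfies $C_0J=I_p$. The products $C_0X$, $XJ$, and $C_0XJ$ with $X\in\HH^{n\times n}$ therefore fill the other three blocks. This proves \eqref{eq:full}.

\emph{Central simplicity.}
By \eqref{eq:full}, there are $4(n+p)^2$ members of $\mathcal E$ whose values at one plant form a real basis. They form an $\mathcal F$-basis of $\mathcal M$. Thus the multiplication map $\mathcal E\otimes_{\mathcal K}\mathcal F\to\mathcal M$ is onto.

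If it were not injective, we could choose $\Phi_1,\dots,\Phi_m\in\mathcal E$ independent over $\mathcal K$ and dependent over $\mathcal F$, with $m$ minimal. Then $\Phi_m=\sum_{i<m}g_i\Phi_i$ with unique $g_i\in\mathcal F$. Substituting a transformed plant and cancelling $R$ gives the same relation with the transformed $g_i$. Uniqueness forces $g_i\in\mathcal K$, a contradiction. Hence
\begin{equation}\label{eq:descent}
\mathcal E\otimes_{\mathcal K}\mathcal F\cong\mathcal M .
\end{equation}
By (A1), we may write $\mathcal E\cong D^{(n'+p')\times(n'+p')}$, where $\dim_{\mathcal K}D=h^2$ and $\Pi$ corresponds to $\diag(I_{n'},0)$.

\emph{The integer $h$ divides $2\gamma$.}
From \eqref{eq:descent},
\[
(n'h)^2=\dim_{\mathcal K}\Pi\mathcal E\Pi
=\dim_{\mathcal F}\Pi\mathcal M\Pi=4n^2 .
\]
So $n'h=2n$, and likewise $p'h=2p$. Thus $h$ divides $2\gcd(n,p)$, which settles $\G_{\rm gl}$.

For $\G_{\rm un}$, we have $(S^{-1}\Phi S)^*=S^{-1}\Phi^*S$. The $p\times p$ corner of $\mathcal E$, which is $D^{p'\times p'}$, therefore has the $\mathcal K$-linear anti-automorphism $\Phi\mapsto\Phi^*$. By (A2), $h$ is a power of two, so it divides $2^{\nu+1}$.

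For $\G_{\rm sc}$, the constant idempotent $\diag(0,\dots,0,1)$ belongs to $\mathcal E$. The same dimension count, applied to it in place of $\Pi$, shows that $h$ divides $2$.

\emph{Pole placement over $D$.}
The elements $A,C\in\mathcal E$ correspond to matrices $A'\in D^{n'\times n'}$ and $C'\in D^{p'\times n'}$. This pair is observable. Otherwise a nonzero $X\in\Pi\mathcal E\Pi$ would satisfy $CA^kX=0$ for all $k$, which is impossible because observable plants are dense.

The real polynomial $d=f^{2\gamma/h}$ has degree $2n/h=n'$. Lemma~\ref{lem:gain} provides $L'\in D^{n'\times p'}$ such that $A'-L'C'$ is similar to $\Gamma_d$. By (A3), its reduced characteristic polynomial is $d^h=\chi$.

Now $L'$ corresponds to a rational covariant rule $L$. By \eqref{eq:descent}, the complex image splits $\Pi\mathcal E\Pi$ over $\mathcal F(\sqrt{-1})$. Applying (A3) once more gives $\chi_{A-LC}=\chi$ wherever $L$ is defined.
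\end{proof}

\begin{Cor}[\emph{Real plants}]\label{cor:real}
Consider real plants, gains, and coordinate changes, with $1\le p<n$. Let $\chi\in\RR[\lambda]$ be monic of degree $n$. There is a rational rule that satisfies \eqref{eq:cov} for all invertible $T,S$ and gives $\det(\lambda I-A+LC)=\chi$ for generic plants iff every root multiplicity of $\chi$ is divisible by $\gamma=\gcd(n,p)$. If $S$ is restricted to orthogonal matrices, the same holds with $\gamma=2^\nu$.
\end{Cor}

\begin{proof}
In the proof of Theorem~\ref{th:lower}, the complex extension now has the sizes $n,p$ in place of $2n,2p$. Take $h=\gamma$ and omit the factor (W1) in the orthogonal case. This gives necessity.

In the proof of Theorem~\ref{th:exact}, replace $\HH$ by $\RR$ and take $A_0=\diag(1,\dots,n)$. The dimension count gives $n'h=n$ and $p'h=p$, and transposition supplies the anti-automorphism in the orthogonal case. So $h$ divides $\gamma$. For $\chi=f^\gamma$, use $d=f^{\gamma/h}$.
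\end{proof}

\begin{Ex}[\emph{One output fewer than states}]
For $n=p+1$ we have $\gamma=1$, and a rule can be written out. Let $x$ span the kernel of $C$, let $f$ be real and monic of degree $n$, and set
\[
w=e_p^\T\,[\,CAx,\ \dots,\ CA^px\,]^{-1},\qquad L=f(A)\,x\,w .
\]
The product $xw$ does not depend on the choice of $x$, and \eqref{eq:cov} holds for all $T,S$. The single-output pair $(A,wC)$ has $s=x$, so $A-LC$ is similar to $\Gamma_f$.

Real plants with $(n,p)=(3,2)$ thus admit a coordinate-free rational formula for any poles. By Corollary~\ref{cor:real}, for $(4,2)$ all multiplicities must be even, already under orthogonal output changes. For $(6,3)$, orthogonal output changes impose no restriction, whereas general ones force multiplicities divisible by three.
\end{Ex}

\section{CONTINUOUS FORMULAS FOR ONE OUTPUT}
We return to $p=1$ and drop rationality. For an observable plant with companion polynomial $a$, put
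\[
v_k=\Im a_{k-1}\in\RR^3,\qquad k=1,\dots,n .
\]
Let $\mathcal P_\rho$ be the set of observable plants for which the $v_k$ span a space of dimension at least $\rho$. A change of coordinates rotates all $v_k$ together, and every rotation occurs. Hence $\mathcal P_1$ consists of the observable plants that no change of coordinates makes real, and $\mathcal P_2$ of those that none makes complex.

\begin{Def}[\emph{Branch}]
A \emph{branch} for $\chi$ is a continuous covariant rule that assigns $\chi$ on an open set of observable plants, this set being invariant under changes of coordinates.
\end{Def}

If $\chi=f^2$ with $f$ real, the single branch \eqref{eq:ack} covers all observable plants. All other targets need the same number of branches.

\begin{The}[\emph{Exact number of branches}]\label{th:branches}
Let $p=1$, and suppose that some nonreal class of the target $\chi$ has odd multiplicity.
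\begin{enumerate}
\item No covariant rule assigns $\chi$ at an observable plant outside $\mathcal P_1$.
\item The least number of branches covering $\mathcal P_1$ is $n$.
\item The least number of branches covering $\mathcal P_2$ is $n-1$.
\end{enumerate}
Both minima are attained by formulas with one square root each.
\end{The}

\begin{proof}
We work with maps $a\mapsto d(a)$ as in \eqref{eq:equiv}. If $a$ is real, then $d(a)$ commutes with every quaternion, so it is real and $\chi=d^2$. This proves claim~1. For $n=1$, the set $\mathcal P_2$ is empty, so we may assume $\rho\le n$ below.

\emph{Upper bounds.}
Let $[\lambda_1],\dots,[\lambda_n]$ be the target classes. On the set $v_k\ne0$, put
\begin{equation}\label{eq:sqrt}
u=\frac{v_k}{|v_k|},\qquad
d=\prod_{i=1}^n\bigl(\lambda-\Re\lambda_i-u\,|\Im\lambda_i|\bigr).
\end{equation}
This map is continuous, satisfies \eqref{eq:equiv}, and has $d\bar d=\chi$. The branches $k=1,\dots,n$ cover $\mathcal P_1$, and the first $n-1$ of them cover $\mathcal P_2$.

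\emph{A polynomial of odd degree.}
Write $\chi=\psi^m\eta$, where $\psi$ is a monic irreducible real quadratic, $m$ is odd, and $\psi\nmid\eta$. Let $d$ be monic with $d\bar d=\chi$. The Cayley--Hamilton theorem for $\Gamma_d^c$ gives $\chi(\Gamma_d)=0$, so
\[
\HH^n=\ker\psi(\Gamma_d)^m\oplus\ker\eta(\Gamma_d).
\]
The first summand has dimension $m$ and is the range of $\eta(\Gamma_d)$. Since $e_1$ is cyclic for $\Gamma_d$, the vector $w=\eta(\Gamma_d)e_1$ is cyclic for this summand. Thus $w,\Gamma_dw,\dots,\Gamma_d^{m-1}w$ is a basis of it, and there is a unique monic $b\in\HH[\lambda]$ of degree $m$ with
\[
\sum_{k=0}^m\Gamma_d^kw\,b_k=0 .
\]
This linear system has full column rank, so $b$ depends continuously on $d$. Replacing $d$ by $q^{-1}dq$ replaces $b$ by $q^{-1}bq$.

In the basis above, the restriction of $\Gamma_d$ has the matrix $\Gamma_b$. Hence $b\bar b=\psi^m$, and
\begin{equation}\label{eq:nonzero}
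|b(t)|^2=\psi(t)^m>0\qquad(t\in\RR).
\end{equation}
Interpolation at $m+1$ real points bounds the coefficients of $b$ independently of $d$. As $b$ is monic of odd degree, there is a $\tau>0$, independent of $d$, such that
\begin{equation}\label{eq:sign}
t\,\Re b(t)>0\qquad\text{for }t=\pm\tau .
\end{equation}

\emph{Two test manifolds.}
Consider the polynomials $a$ with
\[
[a_0,\dots,a_{n-1}]^\T=x\qi+y\qj+z\qk,\qquad x,y,z\in\RR^n,
\]
and define
\begin{align*}
\Sigma_1&=\{\,|x|=1,\ |y|^2+|z|^2=1,\ z_n=0\,\},\\
\Sigma_2&=\Sigma_1\cap\{\,x_n=0,\ x^\T y=x^\T z=0\,\}.
\end{align*}
The plants with $a\in\Sigma_\rho$ belong to $\mathcal P_\rho$. The set $\Sigma_1$ is a product of spheres of dimensions $n-1$ and $2n-2$. The set $\Sigma_2$ is a bundle of $(2n-4)$-spheres over an $(n-2)$-sphere. So $\Sigma_\rho$ is a closed manifold of dimension $3r$, where $r=n-\rho$.

The conjugations by $1,\qi,\qj,\qk$ form a group $\mathcal V$ of order four that preserves $\Sigma_\rho$. It acts freely, because conjugation by $\qi$ negates $(y,z)$, and conjugation by $\qj$ or $\qk$ negates $x$.

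Consider the equations $v_1=\dots=v_r=0$ on $\Sigma_\rho$. Their solutions are
\begin{equation}\label{eq:zeros}
x=\pm e_{r+1},\qquad y=\pm e_n,\qquad z=0,
\end{equation}
and these four points form one $\mathcal V$-orbit. They are nondegenerate. To see this, let $(\dot x,\dot y,\dot z)$ be a tangent vector at such a point, with the first $r$ entries of each part equal to zero. The equations of $\Sigma_1$ give $\dot x_{r+1}=\dot y_n=\dot z_n=0$. For $\rho=2$, the additional equations give $\dot x_n=0$ and then $\dot y_{n-1}=\dot z_{n-1}=0$. In both cases the tangent vector vanishes.

\emph{A map without zeros.}
Suppose that $r=n-\rho$ branches cover $\mathcal P_\rho$. Since $\Sigma_\rho$ is nonempty, $r\ge1$. Take a partition of unity on $\Sigma_\rho$ subordinate to their domains, average it over $\mathcal V$, and divide it by its pointwise maximum. This gives continuous $\mathcal V$-invariant functions $\theta_k\colon\Sigma_\rho\to[0,1]$, with $\theta_k$ supported in the $k$th domain and $\max_k\theta_k=1$.

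Let $b_{k,a}$ be the polynomial $b$ obtained from the $k$th branch at $a$. Define $F,G\colon\Sigma_\rho\times[-\tau,\tau]^r\to\HH^r$ by
\begin{align*}
F_k(a,t)&=\theta_k(a)\,b_{k,a}(t_k)+\bigl(1-\theta_k(a)\bigr)t_k,\\
G_k(a,t)&=t_k+v_k,
\end{align*}
where the first term of $F_k$ is zero outside the $k$th domain. Both maps are continuous and commute with $\mathcal V$, which fixes $t$ and acts on $\HH^r$ by conjugation. At every point some $\theta_k$ equals one, so $F$ has no zero by \eqref{eq:nonzero}.

On a face $t_k=\pm\tau$, both $t_k\Re F_k$ and $t_k\Re G_k$ are positive, by \eqref{eq:sign}. The straight-line homotopy from $F$ to $G$ therefore has no zero on the boundary.

\emph{Counting zeros modulo two.}
Because $\mathcal V$ acts freely, $F$ and $G$ are sections of a real vector bundle of rank $4r$ over the compact $4r$-dimensional manifold $(\Sigma_\rho/\mathcal V)\times[-\tau,\tau]^r$. The intersection number modulo two with the zero section is invariant under homotopies without boundary zeros \cite[Ch.~5]{Hirsch}. It is zero for $F$. By \eqref{eq:zeros}, the section $G$ has exactly one zero, which is nondegenerate, so the number is one for $G$. This contradiction shows that at least $n-\rho+1$ branches are needed.
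\end{proof}

\begin{Rem}
The proof is unchanged if $\Sigma_\rho$ is scaled down and real constants are added to the coefficients. The lower bounds thus hold within any neighborhood of an observable real plant. They also show that second-order examples are special: for $n=2$ one branch covers $\mathcal P_2$, and for $n\ge3$ none does.
\end{Rem}

\begin{Ex}[\emph{Example~\ref{ex:one} continued}]
For the classes $[-1+\qi]$ and $[-2+\qi]$, the first branch \eqref{eq:sqrt} has $u=-\qj$. Hence
\[
d=1+3\qj+(3+2\qj)\lambda+\lambda^2,
\]
and \eqref{eq:Ld} gives
\[
L=s(d_0-a_0)+As(d_1-a_1)
=\tfrac14\begin{bmatrix}25+3\qj\\-15\qi-11\qk\end{bmatrix}.
\]
By Theorem~\ref{th:unique}, the square root in $|v_1|$ cannot be eliminated. By Theorem~\ref{th:branches}, a second branch is needed to cover $\mathcal P_1$, although one suffices on $\mathcal P_2$.
\end{Ex}

\section{CONCLUSIONS}
For one output and a fixed target, the Ackermann formula of~\cite{SebekObs} is the only axis-independent rational design. Going beyond it without fixing axes costs a square root, and $n$ continuous branches on the observable plants not equivalent to real ones. For $p<n$ outputs, the exact range of rational coordinate-free designs on generic plants is set by $\gcd(n,p)$, or by its power-of-two part under unitary output changes, and a parallel result holds for real systems. We have not determined whether the degree bound of Corollary~\ref{cor:alg} is attained when $\gamma>1$.

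\begin{thebibliography}{99}
\bibitem{HLM} M.~Hazewinkel, J.~Lewis, and C.~Martin, ``Symmetric systems with semi-simple structure algebra: The quaternionic case,'' \emph{Syst. Control Lett.}, vol.~3, pp.~151--154, 1983.
\bibitem{SebekObs} M.~Sebek, ``Observer design over hypercomplex quaternions,'' \emph{European Control Conf.}, 2026; arXiv:2510.15598.
\bibitem{SebekTAC} M.~Sebek, ``Quaternionic pole placement via companion forms and the Ackermann formula,'' \emph{IEEE Trans. Autom. Control}, 2026, doi:10.1109/TAC.2026.3702917; arXiv:2509.21425.
\bibitem{Ackermann} J.~Ackermann, ``Der Entwurf linearer Regelungssysteme im Zustandsraum,'' \emph{Regelungstechnik}, vol.~20, pp.~297--300, 1972.
\bibitem{Heymann} M.~Heymann, ``Comments on `On pole assignment in multi-input controllable linear systems','' \emph{IEEE Trans. Autom. Control}, vol.~13, pp.~748--749, 1968.
\bibitem{Valasek} M.~Val\'a\v sek and N.~Olgac, ``Generalization of Ackermann's formula for linear MIMO time invariant and time varying systems,'' in \emph{Proc. 32nd IEEE Conf. Decision and Control}, 1993.
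\bibitem{Amitsur} S.~A. Amitsur, ``On central division algebras,'' \emph{Israel J. Math.}, vol.~12, pp.~408--420, 1972.
\bibitem{Rowen} L.~H. Rowen, \emph{Polynomial Identities in Ring Theory}. Academic Press, 1980.
\bibitem{RY} Z.~Reichstein and B.~Youssin, ``Splitting fields of $G$-varieties,'' \emph{Pacific J. Math.}, vol.~200, pp.~207--249, 2001.
\bibitem{Schofield} A.~Schofield, ``Birational classification of moduli spaces of representations of quivers,'' arXiv:math/9911014.
\bibitem{RS} M.~Reineke and S.~Schr\"oer, ``Brauer groups for quiver moduli,'' arXiv:1410.0466.
\bibitem{Scavia} F.~Scavia, ``Essential dimension and genericity for quiver representations,'' arXiv:1810.08864.
\bibitem{Smale} S.~Smale, ``On the topology of algorithms, I,'' \emph{J. Complexity}, vol.~3, pp.~81--89, 1987.
\bibitem{Rodman} L.~Rodman, \emph{Topics in Quaternion Linear Algebra}. Princeton Univ. Press, 2014.
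\bibitem{Zhang} F.~Zhang, ``Quaternions and matrices of quaternions,'' \emph{Linear Algebra Appl.}, vol.~251, pp.~21--57, 1997.
\bibitem{GS} P.~Gille and T.~Szamuely, \emph{Central Simple Algebras and Galois Cohomology}. Cambridge Univ. Press, 2006.
\bibitem{Hautus} M.~L.~J. Hautus, ``A simple proof of Heymann's lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~22, pp.~885--886, 1977.
\bibitem{Hirsch} M.~W. Hirsch, \emph{Differential Topology}. Springer, 1976.
\end{thebibliography}
\end{document}
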